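# Deterministic Consensus Resilient to Crash Failures and Large Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synchronous consensus among $n$ rational agents, up to $f$ of which may crash, in the model of Bei, Chen and Zhang. In this model colluders share a most preferred value, and they deviate only if consensus remains guaranteed in every run. The deterministic protocol of Bei, Chen and Zhang resists two colluders. They asked whether three can be resisted, and whether $f+1$ rounds suffice.

We give a deterministic protocol that resists $n-1$ colluders for every $f\le n-1$. It uses the requirement, which is part of their definition, that deviations preserve validity. We then drop this requirement, so that colluders may also lie freely about their preferences. We resist $c$ such colluders deterministically in three cases: when $c+f<n$, in the optimal $f+1$ rounds; when $c\le\sqrt n/32$, for every $f$; and when $c=n-1$, provided there are at least $f+2$ possible values.

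## 1 Introduction

A consensus protocol lets a group of agents agree on one of their proposals even though some of them crash. When the agents care which proposal wins, tolerating crashes is not enough. An agent may withhold a message, or claim one that never arrived, and the others may be unable to tell this from a real failure.

Bei, Chen and Zhang [1] call a protocol *$(c,f)$-resilient* if it tolerates $f$ crashes and no coalition of at most $c$ agents with a common favorite value can manipulate it. A manipulation is a deviation that preserves consensus in all runs and helps a colluder in at least one. For every $f\le n-1$ they construct a deterministic $(2,f)$-resilient protocol with $3f+3$ rounds. They also construct a randomized $(n-1,f)$-resilient protocol, which deters cheating with high probability. They leave two questions open. Can a deterministic protocol resist three or more colluders? Can the round complexity be reduced to the classical $f+1$?

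An example from their paper shows the difficulty. Agents 1, 2 and 4 collude, and agent 1 is the leader. It crashes while announcing its value, and only agent 2 misses the announcement. Agent 2 should report this and take over. If it later crashes too, the value of the honest agent 3 wins. But agent 2 knows what its partner meant to send, so it can safely claim to have received it. Then the coalition's value wins, and agent 4 benefits. Random numbers stop this attack by making the lost message unpredictable.

In this paper we stop it without randomness. We also consider a more demanding notion, *strong resilience*, under which a deviation need not preserve validity. This notion admits arbitrary lies about preferences, and Section 2.3 explains why both notions are needed for a fair comparison with [1]. Let $V$ be the set of possible values, with $|V|\ge3$, and let $1\le f\le n-1$. Our contributions are as follows.

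- We give a deterministic $(n-1,f)$-resilient protocol for all $n$, $f$ and $V$ (Theorem 1). Under the definitions of [1] as written, this answers the first question with the largest possible coalition.
- For $c+f<n$, we give a deterministic strongly $(c,f)$-resilient protocol with $f+1$ rounds (Theorem 2). This is optimal even without rational agents, so it answers the second question in this range.
- For every $f$, we give a deterministic strongly $(c,f)$-resilient protocol if $c\le\sqrt n/32$ or $(|V|-1)!\ge2^{\min(2c,f)}$ (Theorem 3 and Corollary 1). In particular, $c=n-1$ is possible when $|V|\ge f+2$.

The protocols use no cryptography and have no probability of error.

### 1.1 Related work

Rational behavior was combined with Byzantine failures by Aiyer et al. [2] and by Abraham et al. [3]. For crash failures, the closest work is [1], and we know of no later improvement of its bounds under its solution concept.

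Later papers use other solution concepts. Halpern and Vilaça [4] let a deviating agent risk the loss of consensus. They show that fair consensus then has no ex post Nash equilibrium, and they give a randomized $(f+1)$-round equilibrium against single deviators under assumptions on the distribution of failures. Afek et al. [5, 6] study coalitions that maximize expected utility when there are no crashes. Clementi et al. [7] treat randomized fair consensus in the gossip model, and Zhang, Shen and Zhao [8] treat omission failures. Ranchal-Pedrosa and Gramoli [9] consider partial synchrony and agents who profit from disagreement.

We borrow four devices from [1]: punishing an inconsistency by an invalid decision, counting silent agents, withholding information from agents that seem to have crashed, and choosing the leader's successor among the agents who missed its message. Echoing a random number as proof of receipt appears in [1, 4], and our challenges are a deterministic substitute for it. Flooding is classical [10]. The shared pads of Section 3.4 combine cover-free families [12, 13] with resilient functions from linear codes [14], a combination that Stinson [15] used for key predistribution.

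**Paper organization.** Section 2 gives the model and the two notions of resilience. Section 3.1 analyzes a component common to our protocols. Sections 3.2 to 3.4 present the protocols, and Section 3.5 compares their costs. Section 4 lists what remains open.

## 2 Modeling consensus with crashes and coalitions

### 2.1 System model

The agents $\Pi=\{1,\dots,n\}$ communicate over private point-to-point links in synchronous rounds. In each round an agent sends, then receives, and then may decide. *Time $r$* is the end of round $r$.

The values are $V=\{a_1<\dots<a_m\}$ with $m\ge3$, where $<$ is an arbitrary fixed order. The private *type* $\theta_i$ of agent $i$ is a strict preference order on $V$. Its most preferred value $v_i$ is called its *top*.

A *failure pattern* $F$ names at most $f$ faulty agents, where $1\le f\le n-1$. The other agents are *correct*. Each faulty agent has a crash round and an arbitrary set of receivers. In its crash round its messages reach only these receivers, and it then stops without receiving or deciding.

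An agent is *alive at time $r$* if it has not crashed in rounds $1,\dots,r$. The link $(i,j,r)$ is *open* if $i$ is alive at time $r$, or if $i$ crashes in round $r$ with $j$ among its receivers. Otherwise the link is *closed*. We say that $i$ *addresses* a message to $j$ if its algorithm sends that message, whether or not the link is open.

A *scenario* is a pair $W=(F,\theta)$. Together with the agents' deterministic algorithms it determines a run. To *truncate $W$ at time $r$* is to cancel all crashes after round $r$. The *view* of an agent consists of its initial information and the messages it has received.

A *chain* from $(j,r)$ to $(k,r')$ is a sequence $j=j_r,\dots,j_{r'}=k$ in which each $j_u$ is alive at time $u$ and each link $(j_{u-1},j_u,u)$ is open. Repetitions are allowed. The pair $(j,r)$ is *visible* to a correct agent $\ell$ if it has a chain to some $(\ell,r')$. Induction on $r$ gives the following fact, for any algorithms.

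**Locality.** Suppose we change the failure pattern but not the types. Suppose also that at every $(j,r)$ that was visible to $\ell$, agent $j$ is still alive and has the same open incoming links. Then the view of $\ell$ is unchanged at all times.

### 2.2 Resilience and strong resilience

An agent decides at most once, on a value in $V$ or on a punishment symbol $\top\notin V$.

**Definition 1.** A profile of algorithms is *safe* if in every scenario every correct agent decides (Termination), no two agents decide differently, whether correct or not (Uniform Agreement), and nobody decides $\top$. It is *legal* if, in addition, every decision is the top of some agent (Validity).

A *deviation* by a coalition $C$ replaces the algorithms of its members. The members know $\theta_C$ from the start. They may send arbitrary messages, also to one another, over the links described above. Agents outside $C$ are *honest*. A deviation is safe or legal if the resulting profile is.

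**Definition 2.** A safe deviation is *profitable* if there is a scenario in which all colluders have the same top and some correct colluder strictly prefers the decision under the deviation to the decision under the protocol. A legal protocol is

- *$(c,f)$-resilient* if no coalition of size at most $c$ has a profitable legal deviation;
- *strongly $(c,f)$-resilient* if no such coalition has a profitable safe deviation.

The first notion is that of [1]. There a faulty agent has utility zero, so only a correct agent can gain. Strong resilience implies resilience.

### 2.3 Remarks on the solution concepts

**Remark 1 (On false types).** Theorem 1 of [1] states that a resilient protocol has a dictator under every failure pattern. Its proof treats running the protocol with a false type as a legal deviation. Such a deviation is always safe, but it need not be legal, because the false top may be decided although nobody holds it. In fact, our first protocol decides the smallest top when nobody crashes, so the dictatorship statement does not hold under the definitions as written.

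The discussion in [1] does intend to allow false types, and strong resilience covers that reading. A reader who adopts it should compare [1] with our Theorems 2 and 3. We use the Validity of a deviation only once, in Lemma 6.

**Remark 2 (On the form of the proofs).** Each resilience proof fixes a coalition $C$, a deviation, and a scenario $W$ in which the colluders have a common top $v^*$ and a colluder $\ell$ is correct. The *baseline* is the run of $W$ in which everybody follows the protocol. Let $u$ be its decision. If $u=v^*$, no colluder can gain. It therefore suffices to prove:

> If $u\ne v^*$, then $\ell$ also decides $u$ under the deviation.

We do this by running the same deviation in other scenarios with the same $\theta_C$. Within a resilience proof, all runs are runs of the deviation unless we name the baseline.

## 3 Deterministic collusion-resistant consensus protocols

### 3.1 The common component Alg-Relay

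Some rounds of our protocols are *full*. In a full round every running agent addresses a message to every agent that it has not dropped, itself included. Agent $i$ *drops* $j$ when no message from $j$ arrives in a full round. From then on, $i$ sends nothing to $j$ and ignores its messages. Messages for which the protocol provides no slot are also ignored. We say that $i$ *hears* a message if it receives it and does not ignore it.

Undecided agents perform checks after receiving and before deciding. If a check fails, the agent *punishes*: it decides $\top$ and halts. An ordinary decision does not halt an agent, and later instructions to decide are void. Every protocol includes the following check.

**(C1)** All messages heard have the prescribed format, and at most $f$ agents have been dropped.

> **Alg-Relay after round $t$, for agent $i$ with initial set $K_i$**
>
> In each of the full rounds $t+1,\dots,t+f$, send $K_i$, and then replace $K_i$ by the union of the sets heard.
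>
> **(C2)** For $t+2\le r\le t+f$: if $k$ is heard in rounds $r-1$ and $r$, then the set heard from $k$ in round $r-1$ is contained in every set heard in round $r$.

To analyze a run without colluders, we switch the checks off and show that none of them would fail.

**Lemma 1.** *Suppose that everybody follows the protocol with the checks off, that all agents alive at time $t$ enter the relay, and that only crashed agents have been dropped.*

1. *The final set of $i$ is the union of the initial sets of those $j$ that have a chain from $(j,t)$ to $(i,t+f)$.*
2. *(C1) and (C2) hold throughout the relay.*
3. *If the initial sets are equal, or if some agent has crashed by round $t$, then all agents alive at time $t+f$ have the same final set.*

**Proof.** Live agents never drop each other. This gives part 1 and (C1). An agent heard in round $r$ was alive at time $r-1$, so its set of round $r-1$ reached every live agent. This gives (C2).

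If some agent has crashed by round $t$, then one of the $f$ relay rounds has no crash. After that round all sets are equal, and equal sets remain equal. ∎

In the next three lemmas we fix a safe deviation. In particular, no honest agent punishes in any scenario. The first lemma shows that a coalition cannot overturn a value that an honest agent may already have decided.

**Lemma 2.** *Let $d$ be honest, alive and undecided at time $t-1$, and instructed to decide $u$ at time $t$. Suppose that no $j$ with $(d,j,t)$ closed has a chain from $(j,t)$ to an agent alive at time $t+f$. Then every correct agent decides $u$.*

**Proof.** If $d$ is alive at time $t$, it decides $u$, and Uniform Agreement applies. Otherwise $d$ crashes in round $t$. Let it crash instead in round $t+1$, with no receivers. Now $d$ decides $u$, and hence so does every correct agent.

The only new open links are links $(d,j,t)$ that were closed. By hypothesis, none of these pairs $(j,t)$ was visible to a correct agent. By locality, the correct agents also decide $u$ in the original scenario. ∎

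We turn to pretended crashes. If $f\le n-2$, counting deters them. If $f=n-1$, the deterrent is that the pretender may never learn the decision.

**Definition 3.** An honest agent $d$ is *free* at time $r$ if it is alive and undecided, and there is a second type for $d$, with a different top, such that:

- $d$ behaves in the same way under both types through time $r$; and
- under either type, if $d$ hears no other agent after time $r$, then it decides its top or punishes.

**Lemma 3.** *Let $d$ be honest and undecided at time $r-1$, and let $d$ and $j\ne d$ be alive at time $r$. If $f\le n-2$, or if $d$ is free at time $r$, then $d$ has not dropped $j$ by time $r$.*

**Proof.** Suppose that $d$ drops $j$ in round $r'\le r$. The link $(j,d,r')$ is open, so $j$ addressed nothing to $d$ in that round.

Let $f\le n-2$. Keep the failure pattern before round $r'$. In round $r'$, crash agents outside $\{d,j\}$, with no receivers, until exactly $f$ agents have crashed. Let there be no other crashes. Agent $j$ has the same view at time $r'-1$, so it is again silent to $d$. Then $d$ has dropped $f+1$ agents and punishes, a contradiction.

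Now let $f=n-1$ and let $d$ be free. Keep the pattern through round $r$, make $d$ and $j$ correct, and crash all other remaining agents in round $r+1$ with no receivers. Then $d$ hears no other agent again, so it decides its top, and $j$ must decide the same value.

Give $d$ its second type. Since $d$ sends nothing to $j$ after round $r$, the view of $j$ does not change. The decision of $d$ does change, which contradicts Uniform Agreement. ∎

The last lemma shows that information reported in the first relay round cannot be suppressed later.

**Lemma 4.** *Consider a relay after round $t$ in a scenario $W$. Let $d$ be honest, undecided at time $t$, and alive at time $t+f$. Assign a set $O_j$ to each $j$ alive at time $t$. Let $O(j,r)$ be the union of the $O_k$ over all $k$ with a chain in $W$ from $(k,t)$ to $(j,r)$. Assume:*

- **(H1)** *Each $j$ alive at time $t$ has not been dropped by $d$ by time $t$, and addresses to $d$ in round $t+1$ a set containing $O_j$.*
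- **(H2)** *Either $f\le n-2$, or, in every scenario that agrees with $W$ through time $t$, agent $d$ is free at each time of this relay at which it is alive and its set contains $O(d,t+f)$.*

*Then the final set of $d$ contains $O(d,t+f)$.*

**Proof.** We prove the following statement by induction for $t\le r<t+f$.

> $P(r)$: each $j$ alive at time $r$ has not been dropped by $d$ by time $r$, and addresses to $d$ in round $r+1$ a set containing $O(j,r)$.

The base case is (H1). If $P(r-1)$ holds, then $d$ hears every agent with an open link to it in round $r$, so its set at time $r$ contains $O(d,r)$. For $r=t+f$ this is the conclusion of the lemma. For smaller $r$ it is the case $j=d$ of $P(r)$.

Let $j\ne d$ be alive at time $r<t+f$. By $P(r-1)$, agent $d$ hears $j$ in round $r$ and does not drop it.

Let $W'$ agree with $W$ through time $r-1$. In round $r$ of $W'$, a live agent crashes exactly if its link to $j$ is closed in $W$, and its only receiver is $d$. Nobody crashes later. Every agent that is faulty in $W'$ is faulty in $W$, and $j$ has the same view at time $r$ in both scenarios.

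By $P(r-1)$, in round $r$ of $W'$ agent $d$ hears every agent that was alive at time $r-1$. Every chain of $W$ from time $t$ to $(d,t+f)$ passes through one of these agents at time $r-1$. So in $W'$ the set of $d$ contains $O(d,t+f)$ from time $r$ on. By (H2), Lemma 3 applies in $W'$ at time $r+1$.

Take any $k$ with $(k,j,r)$ open in $W$, possibly $k=j$. Neither $j$ nor $k$ crashes in $W'$, so $d$ hears both in round $r+1$. By (C2), the set that $j$ addresses to $d$ contains the set that $d$ heard from $k$ in round $r$, and hence contains $O(k,r-1)$. The union of these sets over all such $k$ is $O(j,r)$. Agent $j$ addresses the same set to $d$ in $W$, which proves $P(r)$. ∎

### 3.2 Alg-ValueScan: an $(n-1,f)$-resilient protocol for every $f\le n-1$

Our first protocol goes through the values, rather than the agents, in a fixed order. A correct colluder ensures that the scan never passes $v^*$, so the coalition cares only about smaller values. These are announced by honest agents. An agent that misses an honest message cannot tell whether it contained an announcement, and so it cannot safely fake the receipt.

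> **Alg-ValueScan for agent $i$**
>
> For epochs $e=1,\dots,m-1$, with $t=(e-1)(f+1)+1$:
>
> 1. In the full round $t$, send YES if $v_i=a_e$, and NO otherwise. After sending YES, decide $a_e$ at time $t$.
> 2. Let $K_i$ be the set of agents from which $i$ did not hear YES in round $t$. Run Alg-Relay.
> 3. At time $t+f$, if $K_i\ne\Pi$, decide $a_e$ and halt.
>
> If all epochs end with $K_i=\Pi$, decide $a_m$.
>
> **(A1)** If NO was heard from $z$ in round $t$, then every set heard in round $t+1$ contains $z$.
>
> **(A2)** If YES was heard from $z$ in round $t$ and $z$ is heard in round $t+1$, then $z\notin K_i$ throughout the relay.

Thus $K_i$ collects the agents known not to have decided $a_e$ at time $t$.

**Lemma 5.** *Alg-ValueScan is legal. When everybody follows it, all agents entering epoch $e$ are undecided and have tops at least $a_e$.*

**Proof.** Assume the second statement for epoch $e$, and that all live agents enter this epoch. If nobody has crashed by round $t$, the initial sets are equal. So in all cases Lemma 1 gives a common final set $K$.

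An agent that sends NO is in every initial set, so (A1) holds. An agent that sends YES and is alive at time $t$ is in no initial set, so (A2) holds.

If $K\ne\Pi$, then somebody sent YES, so $a_e$ is a top. All decisions equal $a_e$, and all survivors halt. If $K=\Pi$, then no sender of YES was alive at time $t$. Nobody has decided, and all survivors have tops larger than $a_e$. This continues the induction. For $e=m-1$, it shows that every survivor has top $a_m$. ∎

Now adopt the setting of Remark 2, with a legal deviation and $u\ne v^*$. Since $\ell$ is correct, Lemma 5 and its proof show that $u=a_e<v^*$, where $e\le m-1$ is the last epoch of the baseline.

Choose $d$ outside the baseline's final set in epoch $e$. Then $d$ sent YES, so $v_d=a_e$ and $d$ is honest. Moreover, $d$ is alive at the start of epoch $e$. We show that it reaches this epoch undecided under the deviation as well.

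Fix an epoch $g<e$, with first round $t$, that $d$ enters undecided. We use two observations.

- Through time $t-1$, an honest agent behaves in the same way under all types whose top is at least $a_g$.
- In any scenario with the types of $W$, agent $d$ is free whenever it is alive, undecided and has $K_d=\Pi$ in epoch $g$. Indeed, take a second type with top $v^*$. Under both types $d$ says NO through epoch $g$, and if left alone it continues the scan up to its own top.

**Lemma 6.** *In round $t$, agent $d$ does not hear YES from a colluder.*

**Proof.** Suppose that it hears YES from $z\in C$. Give every honest agent with top $a_g$ a type with top $v^*$. Now nobody has top $a_g$, and the run is unchanged through time $t-1$. Truncate the scenario at time $t-1$. Agent $d$ still hears YES from $z$.

If $f\le n-2$, then $d$ hears $z$ in round $t+1$ by Lemma 3, and $z$ stays outside $K_d$ by (A2). If $f=n-1$, crash all remaining agents except $d$ in round $t+1$, with no receivers. Again $z$ stays outside $K_d$. In both cases $d$ decides $a_g$, which violates Validity. ∎

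**Lemma 7.** *Agent $d$ ends epoch $g$ with $K_d=\Pi$.*

**Proof.** Let $Z$ be the set of agents from which $d$ hears YES in round $t$. By Lemma 6, they are honest and have top $a_g$. None is alive at time $t$, since it would then decide $a_g$ in the baseline. Put
$$O_d=\Pi\setminus Z,\qquad O_j=\{z\in Z:(z,j,t)\text{ is closed}\}\quad(j\ne d).$$

In the baseline, each $z\in Z$ addresses YES to all live agents and nevertheless ends up in the set of $d$. By Lemma 1, some $j$ with $(z,j,t)$ closed has a chain from $(j,t)$ to $(d,t+f)$. Hence $O(d,t+f)=\Pi$, and (H2) holds by the second observation.

Condition (H1) is clear for $d$. Let $j\ne d$ be alive at time $t$.

*Agent $j$ is not silent.* Truncate $W$ at time $t$. If $f=n-1$, also let every remaining agent other than $d$ and $j$ crash in round $t$, with its link to $d$ closed and its link to $j$ as in $W$. Since $j\notin Z$, this makes $K_d=\Pi$, so $d$ is free. For either value of $f$, Lemma 3 shows that $d$ has not dropped $j$ by time $t+1$. The view of $j$ at time $t$ is the same as in $W$. So in $W$, agent $j$ has not been dropped by time $t$, and it addresses a well-formed set $S_j$ to $d$ in round $t+1$.

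*The set $S_j$ contains $O_j$.* Let $z\in O_j$. Truncate $W$ at time $t$ and give $z$ a type with top $v^*$. The run is unchanged through time $t-1$, but now $z$ sends NO. The link $(z,j,t)$ is closed, so $j$ still sends $S_j$. Agent $d$ hears NO from $z$ and then hears $S_j$. By (A1), $z\in S_j$.

Lemma 4 now gives the claim. ∎

**Theorem 1.** *For all $n$, all $1\le f\le n-1$ and all $|V|\ge3$, Alg-ValueScan is a deterministic $(n-1,f)$-resilient consensus protocol. It takes at most $(|V|-1)(f+1)$ rounds.*

**Proof.** The protocol is legal by Lemma 5. By Lemma 7 and induction on $g$, agent $d$ enters epoch $e$ undecided. It is instructed to decide $a_e$ at the end of the first round $t_e$ of that epoch.

In the baseline, every live $j$ with $(d,j,t_e)$ closed has $d$ in its initial set, while $d$ is in no final set. By Lemma 1, no such $(j,t_e)$ has a chain to an agent alive at time $t_e+f$. By Lemma 2, $\ell$ decides $a_e=u$. ∎

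### 3.3 Alg-Ticket: a strongly $(c,f)$-resilient protocol with $f+1$ rounds for $c+f<n$

If $c+f<n$, some agent is both honest and correct. This lets us make a fake receipt useless. An agent that misses the leader's message issues a *ticket* for its own value, and the ticket stays valid even if its owner crashes. A colluder that fakes the receipt only gives up its own ticket.

> **Alg-Ticket for agent $i$**
>
> 1. In the full round 1, agent 1 sends $v_1$ and the others send heartbeats. Agent 1 decides $v_1$ at time 1.
> 2. If $i$ heard agent 1, let $K_i=\emptyset$. Otherwise let $K_i=\{(i,v_i)\}$. A pair $(k,v)$ with $k\ge2$ is a ticket with owner $k$. Run Alg-Relay.
> 3. At time $f+1$, decide the value of the ticket in $K_i$ with the largest owner. If $K_i=\emptyset$, decide the value heard from agent 1.
>
> **(T1)** If agent 1 is heard in round 2, then all sets heard in round 2 are empty.
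>
> **(T2)** $K_i$ contains at most one ticket per owner. It contains no ticket of an agent that $i$ did not hear in round 1, or from which $i$ heard the empty set in round 2.

**Lemma 8.** *Alg-Ticket is legal.*

**Proof.** If agent 1 is alive at time 1, no ticket is issued and all decisions equal $v_1$. This also gives (T1). Otherwise agent 1 does not decide, and the final sets are equal by Lemma 1. If they are empty, every survivor has heard $v_1$ and decides it. If not, all survivors select the same ticket, whose value is a top.

Each agent issues at most one ticket. It issues none if it crashes in round 1 or sends the empty set in round 2. This gives (T2). ∎

**Theorem 2.** *If $c,f\ge1$ and $c+f<n$, then Alg-Ticket is a deterministic strongly $(c,f)$-resilient consensus protocol. It takes $f+1$ rounds, which is optimal.*

**Proof.** Adopt the setting of Remark 2, with a safe deviation and $u\ne v^*$. Note that $f\le n-2$.

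Suppose first that the baseline's final set is empty. Then $u=v_1$, so agent 1 is honest. No $j$ with $(1,j,1)$ closed has a chain from $(j,1)$ to an agent alive at time $f+1$. Lemma 2, with $d=t=1$, shows that $\ell$ decides $u$.

Otherwise let $\tau=(d,u)$ be the baseline's winning ticket. Its owner $d$ is honest, and agent 1 crashes in round 1. Let $h$ be honest and correct, so that $h\ne1$. It suffices to show that $h$ decides $u$. We first modify the scenario twice, without changing the decision of $h$.

*First modification.* Open $(1,i,1)$ for every $i>d$ that is alive at time 1. If this link was closed, then $(i,1)$ was not visible to $h$, since otherwise the ticket of $i$ would have beaten $\tau$ in the baseline. By locality, the view of $h$ is unchanged.

Now every $i>d$ alive at time 1 is heard by $h$ in round 1 and addresses the empty set to $h$ in round 2. To see this, truncate the scenario at time 1 and cancel the crash of agent 1. The view of $i$ at time 1 does not change. By Lemma 3, $h$ hears both 1 and $i$ in rounds 1 and 2. By (T1), the set of $i$ is empty.

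*Second modification.* Close $(i,h,1)$ for each $i>d$ that crashes in round 1. Open $(i,h,2)$ for each $i>d$ that crashes in round 2. Agent $h$ loses some heartbeats and gains some empty sets, and the times at which it drops agents change only for crashed agents. It does not punish, because the deviation is safe. Hence its sets, its messages to live agents and its decision are unchanged.

In the resulting scenario, each $i>d$ is either not heard by $h$ in round 1, or is heard with the empty set in round 2. By (T2), the final set of $h$ has no ticket with an owner larger than $d$.

Finally, apply Lemma 4 to agent $h$, with $O_d=\{\tau\}$ and $O_j=\emptyset$ for $j\ne d$. Truncating at time 1 and using Lemma 3, we see that every agent alive at time 1 is heard by $h$ in round 1 and addresses a set to $h$ in round 2. The set of the honest agent $d$ is $\{\tau\}$, so (H1) holds. The baseline's chain from $(d,1)$ to $(h,f+1)$ survives both modifications. Therefore $\tau$ is in the final set of $h$. By (T2) it is the only ticket of $d$ there, so $h$ decides $u$.

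For optimality we use the classical lower bound [10, 11]: if $n\ge f+2$, every deterministic binary consensus protocol that tolerates $f$ crashes needs $f+1$ rounds in some run. It applies here after restricting each agent to two types with tops $a_1$ and $a_2$. ∎

### 3.4 Alg-Challenge: a strongly $(c,f)$-resilient protocol for $c+f\ge n$

When $c+f\ge n$, all honest agents may crash, and the surviving colluders could then ignore the tickets. We therefore use rotating leaders. Each agent sends a private *challenge* to the leader, and whoever claims to have heard the leader must echo that challenge.

While many agents remain, the challenge is simply the number of heartbeats heard. A colluder cannot be sure of this number, because an honest agent may just have crashed. Once few agents remain, the challenge includes a bit from a short *pad*. Pads come from the agents' rankings of the values below their tops.

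#### Construction of the pads

Let $s=\min(2c,f)$. Each agent obtains a pad of $s$ bits in one of two ways.

**Private pads, for $(m-1)!\ge2^s$.** For each value, number the $(m-1)!$ types with that top consecutively. The pad of an agent is the number of its type modulo $2^s$. Every combination of a top and a pad then occurs.

**Shared pads, for $c\le\sqrt n/32$.** The *spare bit* of an agent records whether its second choice is smaller than its third. Both spare bits occur with every top.

Put $q=16c$. By Bertrand's postulate there is a prime $p$ with $\sqrt n<p\le2\sqrt n$. Then $q<p$ and $qp\le n<p^2$. Identify $qp$ of the agents with the points of $\{1,\dots,q\}\times\mathbb F_p$. Give the $n$ agents distinct pairs $(\alpha_k,\beta_k)\in\mathbb F_p^2$, and let
$$L_k=\{(x,\alpha_kx+\beta_k):1\le x\le q\}.$$
Each $L_k$ is a set of $q$ agents, and two of these sets share at most one agent.

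Fix a $2c\times q$ matrix $G$ over $\mathbb F_2$ such that $\lambda G$ has weight at least $4c$ for every $\lambda\ne0$. Such a matrix exists. For a uniformly random $G$ and a fixed $\lambda\neq0$, Hoeffding's inequality bounds the probability of a smaller weight by $\exp(-2c)$, and $2^{2c}\exp(-2c)<1$.

The protocol begins with one setup round, which is not full. Each $z$ sends its spare bit to those $k$ with $z\in L_k$. Agent $k$ arranges these bits in a vector $w_k\in\mathbb F_2^q$, writing 0 for a missing bit. Its pad consists of the first $s$ bits of $Gw_k$.

#### The protocol and its proof

> **Alg-Challenge for agent $i$**
>
> For $e=1,\dots,f+1$, run an epoch with leader $e$. Denote its $f+3$ rounds by $t-2,\dots,t+f$.
>
> 1. In the full round $t-2$, send heartbeats. Let $A_i$ be the set of agents not dropped by the end of this round. If $e\in A_i$, $|A_i|\le2c$ and an unused pad bit remains, *spend* the next pad bit $y$. Otherwise let $y=0$. Put $x_i=(|A_i|,y)$.
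> 2. In round $t-1$, send the challenge $x_i$ to $e$ only.
> 3. In round $t$, only $e$ sends. It announces $v_e$ and the list of challenges it heard to all agents it has not dropped, and it decides $v_e$ at time $t$.
> 4. Let $K_i=\emptyset$ if $i$ heard the announcement, and $K_i=\{e\}$ otherwise. Run Alg-Relay. In round $t+1$, an empty set sent to $k$ carries an *echo*: the entry for $k$ in the announcement, or a blank if there is none.
> 5. At time $t+f$, if $K_i=\emptyset$, decide the announced value and halt.
>
> **(B1)** Every echo heard in round $t+1$ equals $x_i$.

Rounds $t-1$ and $t$ are not full, so nobody is dropped in them.

**Lemma 9.** *Alg-Challenge is legal.*

**Proof.** If anybody hears the announcement, then the leader was alive at time $t-1$ and heard the challenges of all live agents. This gives (B1).

If the leader is alive at time $t$, all sets are empty and all decisions equal $v_e$. Otherwise the leader does not decide, and the final sets are equal by Lemma 1. Then either all survivors decide the announced value $v_e$, or all continue undecided. One of the $f+1$ leaders is correct, so the protocol terminates. ∎

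Fix a safe deviation by a coalition $C$ of size at most $c$.

**Lemma 10.** *Suppose that an honest agent $d$ spends a pad bit in epoch $e$ of some scenario. There is a second scenario, with the same $\theta_C$, the same crash rounds and the same links outside the setup round, in which this bit is flipped and every colluder other than $e$ has the same view through time $t-1$.*

**Proof.** With private pads, change the type of $d$ so that its top and its other pad bits stay the same. The first message to change is $x_d$, and it goes only to $e$.

With shared pads, we first show that at most $2c$ honest agents ever spend a bit. Let $k$ be an honest agent that spends in the earliest epoch in which any honest agent does. Every honest agent that ever spends is alive and running through the heartbeat round of that epoch. By induction on rounds, two honest agents do not drop each other while both are alive and running. So all these agents belong to $A_k$, which has size at most $2c$.

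Let $R$ be the set of honest agents other than $d$ that spend a bit, and put
$$U=L_d\setminus\Bigl(C\cup\bigcup_{k\in C\cup R}L_k\Bigr).$$
Then $|L_d\setminus U|\le c+c+(2c-1)<4c$. Index the columns of $G$ by $L_d$. No vector $\lambda G$ with $\lambda\ne0$ vanishes on $U$, so the columns in $U$ span $\mathbb F_2^{2c}$. Hence there is a vector $\delta$ supported on $U$ such that $G\delta$ is the unit vector at the position of the bit in question.

We replace $w_d$ by $w_d+\delta$ as follows. Let $z$ be in the support of $\delta$, and note that $z$ is honest. If its setup link to $d$ is open, flip its spare bit. Otherwise $z$ crashes in the setup round and its entry in $w_d$ is 0. In that case, open the link and set its spare bit to 1. Keep all tops fixed.

These agents $z$ send no setup message to $C\cup R$. So the colluders' setup views and the pads of $R$ are unchanged, and only the desired bit of the pad of $d$ changes. The remaining honest agents never use their pads in the original run. By induction on rounds, all messages of the epochs through round $t-1$ are unchanged, except for $x_d$, which goes only to $e$. ∎

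**Lemma 11.** *Let $c+f\ge n$. Let $d\le f+1$ be honest, enter an epoch $e<d$ undecided, be alive at time $t$, and hear the announcement. Let $j$ be alive and not dropped by $d$ at time $t$, with $(e,j,t)$ closed. Then $j$ does not address the empty set to $d$ in round $t+1$.*

**Proof.** Suppose that it does, with echo $x$. Then $j$ is a colluder, and $j\ne e$. Let $W_0$ be the scenario truncated at time $t$. By (B1), $x$ equals the challenge of $d$ in $W_0$. We construct a scenario $W_1$ with the following properties:

- $d$ and $j$ are correct, and $(e,j,t)$ is closed;
- the colluders other than $e$ have the same outgoing links as in $W_0$, and the same views through time $t-1$;
- the challenge of $d$ is different from $x$.

Honest agents other than $e$ send nothing in round $t$. So $j$ has the same view at time $t$ in $W_1$, and again sends the echo $x$. Then $d$ punishes, a contradiction.

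*Case 1: $|A_d|\le2c$.* Since $d$ hears the announcement, $e\in A_d$. Agent $d$ has spent at most $e-1\le f-1$ bits before this epoch. If it has spent any, then the leaders of those epochs, together with $e$, are distinct members of the set $A_d$ at its first spending. So it has also spent at most $2c-1$ bits. Thus a bit remains, and $d$ spends it now. Lemma 10 gives $W_1$.

*Case 2: $|A_d|>2c$.* The set $A_d$ contains an honest agent $h\ne d$. If possible, choose $h$ faulty in $W_0$. In $W_1$, let $h$ crash in round $t-2$, with the same open links in that round as in $W_0$, except that its link to $d$ is closed.

If $h$ is faulty in $W_0$, the number of crashes is unchanged. Otherwise every faulty agent of $W_0$ lies outside $A_d$ or in $C$. There are at most
$$(n-2c-1)+c\le f-1$$
such agents, so one more crash is allowed.

In $W_1$ the number $|A_d|$ is smaller by one, so the challenge differs. Among the agents alive at time $t-2$, only $d$ has a different view. In round $t-1$, agents $d$ and $h$ address nobody but $e$ in either scenario. So the views of the colluders other than $e$ are unchanged through time $t-1$, as required. ∎

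**Theorem 3.** *Let $c+f\ge n$, and suppose that $(|V|-1)!\ge2^{\min(2c,f)}$ or $c\le\sqrt n/32$. With private or shared pads respectively, Alg-Challenge is a deterministic strongly $(c,f)$-resilient consensus protocol. It takes at most $(f+1)(f+3)$ rounds, plus one for shared pads.*

**Proof.** The protocol is legal by Lemma 9. Adopt the setting of Remark 2, with $u\ne v^*$. Let $d$ be the leader of the last epoch of the baseline. Then $u=v_d$, so $d$ is honest. Also, $d$ is alive at the start of its announcement round.

We show by induction that $d$ ends every epoch $e<d$ with $K_d=\{e\}$. Whenever $d$ is alive, undecided and holds this set in such an epoch, it is free. Indeed, take a second type with a different top and the same private pad or spare bit. The top is not used before epoch $d$, and if $d$ is left alone it reaches that epoch and decides its top.

If $d$ does not hear the announcement of epoch $e$, there is nothing to prove. Otherwise put $O_j=\{e\}$ if $(e,j,t)$ is closed, and $O_j=\emptyset$ if it is open. The baseline continues past epoch $e$, so Lemma 1 gives $O(d,t+f)=\{e\}$. In particular, $e$ crashes in round $t$, and (H2) holds.

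For (H1), let $j\ne d$ be alive at time $t$. Truncate at time $t$ and close $(e,d,t)$. This makes $d$ free and preserves the view of $j$ at time $t$. By Lemma 3, $d$ does not drop $j$ by time $t+1$ in this scenario. So in the original scenario, $j$ has not been dropped by time $t$ and addresses a well-formed set to $d$ in round $t+1$. By Lemma 11, this set contains $O_j$. Lemma 4 completes the induction step.

Thus $d$ reaches its own announcement round undecided. The baseline's final set in that epoch is empty, so by Lemma 1 the chain condition of Lemma 2 holds. Therefore $\ell$ decides $v_d=u$. ∎

**Corollary 1.** *Let $1\le c,f\le n-1$ and $|V|\ge3$. A deterministic strongly $(c,f)$-resilient protocol exists if $c\le\sqrt n/32$ or $(|V|-1)!\ge2^{\min(2c,f)}$. In particular, one exists for $c=n-1$ whenever $|V|\ge f+2$.*

**Proof.** Use Theorem 2 if $c+f<n$, and Theorem 3 otherwise. For the last statement, note that $(f+1)!\ge2^f$. ∎

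### 3.5 Protocol complexity and summary of techniques

**Protocol complexity.** Each protocol sends at most $n^2$ messages per round. Local computation is polynomial in $n$ and $m=|V|$, where the matrix $G$ is regarded as part of the protocol.

| Protocol | Guarantee | Rounds | Bits per message |
|---|---|---|---|
| Alg-ValueScan | resilient, $c=n-1$ | $(m-1)(f+1)$ | $O(n)$ |
| Alg-Ticket | strongly resilient, $c+f<n$ | $f+1$ | $O(n\log(nm))$ |
| Alg-Challenge | strongly resilient, as in Theorem 3 | $(f+1)(f+3)+1$ | $O(n\log n+\log m)$ |

For three values, Alg-ValueScan takes $2f+2$ rounds, compared with $3f+3$ for the deterministic protocol of [1] that handles all $f$. For many values it is slower than that protocol. If $m-1>f+3$, we may use Alg-Challenge with private pads instead. Hence deterministic $(n-1,f)$-resilience is always possible within $(f+1)\min(m-1,f+3)$ rounds.

**Summary of techniques.** Lemmas 2 to 4 reduce most of the analysis to the first report after an announcement, and the protocols differ in how they protect that report. In Alg-ValueScan, a lost message depends on an honest top that has not been revealed. In Alg-Ticket, a fake receipt gains nothing. In Alg-Challenge, the lost message depends on a possible hidden crash or on an unrevealed preference. Since a deviation must be safe in every scenario, two possible contents of the lost message are enough to deter a fake receipt.

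## 4 Conclusion and future directions

Under the definitions of Bei, Chen and Zhang as written, randomness is not needed to resist coalitions of any size together with any number of crashes. When $c+f<n$, resilience costs no additional rounds, even if colluders may lie about their preferences.

Two questions remain open. First, we do not know whether deterministic *strong* resilience is possible for all parameters. Our results do not cover the case in which $c+f\ge n$, $c>\sqrt n/32$ and $(|V|-1)!<2^{\min(2c,f)}$ all hold. Second, we do not know whether $f+1$ rounds suffice when $c+f\ge n$.
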